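# Sharp existence conditions for the mixed equilibrium in multiclass routing games with transit times

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study time-dependent routing games shared by group users (Nash players) and individual users (Wardrop players). Costs and elastic demands at time $t$ may depend on the flows at the times $t+\sigma$, where $\sigma$ ranges over a finite symmetric set $\Sigma$ of lags. Such lags arise from constant transit times, and $\Sigma=\{0\}$ is the model of Scrimali (2007). We associate with $\Sigma$ a critical horizon $T^*(\Sigma)$, which is infinite exactly when the lags are commensurable. The quasi-variational inequality describing the equilibrium on $[0,T]$ is solvable for all Carathéodory data with square-integrable bounds and feasible demands if and only if $T<T^*(\Sigma)$. For $T\ge T^*(\Sigma)$, we consider fixed feasible demands, bounded capacities and common polynomial link costs with bounded nonnegative coefficients. Existence is then guaranteed on all networks with $N$ group users if and only if the degree is at most an explicit number $d^*(N)$. In this class, quartic costs guarantee an equilibrium for all transit times exactly when there are at most five group users.

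**Keywords:** Nash equilibrium, Wardrop equilibrium, routing, quasi-variational inequality, transit times

## 1 Introduction

Freight and telecommunication networks are often shared by a few large operators and by many users of negligible size. The former play a Nash game, while the latter obey Wardrop's principle. The resulting mixed equilibrium was studied by Harker [13] and by Boulogne et al. [4]. Scrimali [22] introduced a time-dependent version with capacities and equilibrium-dependent demands, described by a problem of the form

$$\text{Find }x^*\in K(x^*):\quad \int_0^T\langle F(x^*)(t),x(t)-x^*(t)\rangle\,dt\ge0,\quad\forall x\in K(x^*).$$

The main result of [22], Theorem 6, gives a solution when the demand is Lipschitz continuous and when the demand and the marginal costs are convex and weakly upper semicontinuous.

Aussel and Cotrina [3] later treated time-dependent traffic equilibria with quasimonotone costs. When the data at time $t$ depend only on $x(t)$, as in [22], continuity and feasibility are in fact enough, since one can solve the problem at each instant and choose the solutions measurably. This is the method of random quasi-variational inequalities (see [25]), and we claim no novelty for it. It breaks down when jobs need time to travel, because a job then meets jobs that departed both earlier and later.

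This paper determines how far the existence theorem extends in that situation. The data at time $t$ depend on the flows at the times $t+\sigma$, with $\sigma$ in a finite symmetric set $\Sigma$. Our results are the following.

1. If $T$ is smaller than a critical horizon $T^*(\Sigma)$, a solution exists for all Carathéodory data with square-integrable bounds and feasible elastic demands. No monotonicity, Lipschitz or weak continuity condition is needed. Since $T^*(\{0\})=\infty$, this contains the theorem of [22] (see Remark 1). For every $T\ge T^*(\Sigma)$ the statement is false.

2. Suppose that demands are fixed and feasible, capacities are bounded, and all users face the same nondecreasing convex $C^2$ link costs, locally bounded uniformly in time, with $zc''(z)\le(d-1)c'(z)$. With $N\ge1$ group users, an equilibrium exists for all horizons and transit times if $d\le d^*(N)$, where
$$d^*(1)=5+4\sqrt2,\qquad d^*(2)=3+2\sqrt3,\qquad d^*(N)=\frac{3N+1}{N-1}\quad(N\ge3).$$

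3. Whenever $T\ge T^*(\Sigma)$ and $d>d^*(N)$, there is a network with lags in $\Sigma$, $N$ group users, constant demands and common link costs $b_a(t)+k_a(t)z^d$ which has no mixed equilibrium. Each group user in this game minimizes a convex functional over a weakly compact convex set.

The negative statements concern the class of all networks with the given lags and with prescribed path sets. They do not concern each single network.

The closest general results are those of Hellman and Levy [15, 16]. They obtain measurable equilibria when the interaction between states is a smooth equivalence relation. For each nonsmooth relation they also construct a Bayesian game without equilibrium. Item 1 is a counterpart of this dichotomy in which the measure and the form of the interaction are prescribed. Item 3 prescribes the form of the costs as well. The failure of Brouwer's theorem for measurable fixed points over a dynamical system is due to Ochs and Oseledets [20]. We need a version that withstands small errors, and we derive it from an example of Floyd and Richardson [8].

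For static games, degree conditions for monotonicity go back to Altman et al. [2]. Harks [14] recently characterized monotonicity and uniqueness for games of group users by a curvature condition. Item 2 is a computation of this type, with Rosen's weights [21]. Our main point is that, with transit times, such a condition decides whether equilibria exist at all. Adamik and Sering [1] show nonexistence in a different model, with deterministic queues and throughput objectives. The simulation of a fixed point problem by a routing game is familiar from complexity theory; see [18] for user-specific affine costs.

Section 2 describes the model and Section 3 gives its variational formulation. Section 4 proves existence, and Section 5 shows that the conditions are optimal. Section 6 contains a numerical example and Section 7 lists some open questions.

## 2 Mixed network equilibrium

We consider a directed network used by group users $i=1,\dots,N$ and by finitely many classes of individual users. Each user has a finite set $\mathcal P^i$ of simple paths, and $\mathcal P$ is the disjoint union of these sets. We denote by $\mathcal D$ the set of origin-destination (O/D) pairs, counted separately for each user, and by $\mathcal P_w$ the paths of $w\in\mathcal D$. A class of individual users has a single O/D pair.

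Let $\bar x\in L^2(0,T;\mathbb R_+^{\mathcal P})$ be the vector of path capacities. A *flow* is a measurable function $x$ with $0\le x\le\bar x$, where $x_p(t)$ is the rate at which jobs enter $p$ at time $t$. Flows and capacities are extended by zero outside $[0,T]$.

We fix a finite set of *lags* $\Sigma\subset\mathbb R$ with $0\in\Sigma=-\Sigma$, and for a flow $x$ we write
$$X(t)=(x(t+\sigma))_{\sigma\in\Sigma}.$$
The data are the marginal costs $F(t,X)\in\mathbb R^{\mathcal P}$ and the demands $\delta(t,X)\in\mathbb R^{\mathcal D}$, defined for $t\in[0,T]$ and $X\in(\mathbb R_+^{\mathcal P})^\Sigma$. We set
$$K(t,X)=\Big\{\xi\in\mathbb R^{\mathcal P}:\ 0\le\xi\le\bar x(t),\ \sum_{p\in\mathcal P_w}\xi_p=\delta_w(t,X)\ \ \forall w\in\mathcal D\Big\},$$
and we let $K(x)$ be the set of flows $y$ with $y(t)\in K(t,X(t))$ a.e. The following assumptions will be used.

**a)** $F$ and $\delta$ are measurable in $t$ and continuous in $X$. There is $\gamma\in L^2(0,T)$ such that $\|F(t,X)\|\le\gamma(t)$ whenever $0\le X_\sigma\le\bar x(t+\sigma)$ for all $\sigma$.

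**b)** There is a measurable multifunction $E(t)\subset[0,\bar x(t)]$, with nonempty closed convex values, such that for a.e. $t\in[0,T]$
$$X_\sigma\in E(t+\sigma)\ \ \forall\sigma\in\Sigma\quad\Longrightarrow\quad\emptyset\ne K(t,X)\subset E(t).$$

Assumption b) holds with $E(t)=[0,\bar x(t)]$ if each demand lies between zero and the total capacity of its paths.

For an individual user, $F_p$ is the cost of path $p$. Group user $i$ has a cost functional $J^i(x)$, convex in its own flow $x^i$, whose derivative in the direction $y^i-x^i$ is
$$\int_0^T\sum_{p\in\mathcal P^i}F_p(t,X(t))\,(y_p(t)-x_p(t))\,dt.$$

**Definition 1** *A flow $x^*\in K(x^*)$ is a mixed equilibrium if each group user $i$ minimizes $J^i(x^i,x^{*-i})$, subject to $(x^i,x^{*-i})\in K(x^*)$, at $x^{*i}$, and if for a.e. $t$ and all paths $p,q$ of the same class of individual users*
$$F_p(t,X^*(t))<F_q(t,X^*(t))\ \Longrightarrow\ x_p^*(t)=\bar x_p(t)\ \text{ or }\ x_q^*(t)=0.\tag{1}$$

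Our main instance is the *link model*. Each link has a constant transit time. The *offset* $\theta_{pa}$ is the sum of the transit times of the links that precede $a$ on $p$. The flows entering link $a$ at time $t$ are
$$f_a^i(t)=\sum_{p\in\mathcal P^i,\ a\in p}x_p(t-\theta_{pa}),\qquad f_a(t)=\sum_if_a^i(t).$$
All users pay the same unit cost $c_a(t,f_a(t))$, so that $J^i(x)=\sum_a\int_{\mathbb R}f_a^i\,c_a(t,f_a)\,dt$. The marginal cost of user $i$ on link $a$ is
$$m_a^i=c_a\ \text{ for individual users},\qquad m_a^i=c_a+f_a^ic_a'\ \text{ for group users},$$
where primes denote derivatives with respect to the flow. For $p\in\mathcal P^i$ we have $F_p(t,X(t))=\sum_{a\in p}m_a^i(t+\theta_{pa})$. We say that the link model *has lags in $\Sigma$* if $\theta_{pa}-\theta_{qa}\in\Sigma$ whenever $p$ and $q$ share the link $a$.

For the link model we consider two more assumptions, in which $d\ge1$ is a real number.

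**c)** $c_a(t,z)$ is measurable in $t$ and of class $C^2$ in $z\ge0$. The functions $c_a,c_a'$ are bounded for bounded $z$, uniformly in $t$, and
$$c_a'\ge0,\qquad0\le zc_a''\le(d-1)c_a'.$$

**d)** The capacities are bounded. The demands are measurable, do not depend on $X$, and lie between zero and the total capacity of their paths.

Polynomials of degree at most $d$ with bounded measurable nonnegative coefficients satisfy c). Assumptions c) and d) imply a), b) and the convexity of $J^i$ in $x^i$.

Finally, join two points of $[0,T]$ by an edge when their difference is a nonzero lag. We denote by $O_T(t)$ the connected component of $t$ in this graph.

**Definition 2** *The critical horizon is $T^*(\Sigma)=\inf\{T>0:\ O_T(0)\text{ is infinite}\}$, with $\inf\emptyset=\infty$.*

## 3 The quasi-variational inequality formulation

By Hoffman's theorem [17], the polyhedron $K(t,X)$ is a Lipschitz function of $(\bar x(t),\delta(t,X))$ in the Hausdorff distance, on the closed set of parameters for which it is nonempty. Hence the Euclidean projection $\Pi$ onto it is jointly continuous in the projected point and in these parameters.

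**Theorem 1** *Under a), the following are equivalent for a flow $x^*\in K(x^*)$:*

*(i) $x^*$ is a mixed equilibrium;*

*(ii) $x^*$ solves the quasi-variational inequality*
$$\int_0^T\langle F(t,X^*(t)),x(t)-x^*(t)\rangle\,dt\ge0,\quad\forall x\in K(x^*);\tag{2}$$

*(iii) for a.e. $t$,*
$$x^*(t)=\Pi_{K(t,X^*(t))}\big(x^*(t)-F(t,X^*(t))\big).\tag{3}$$

**Proof.** Equation (3) says that $\langle F,\xi-x^*(t)\rangle\ge0$ for all $\xi\in K(t,X^*(t))$, so (iii) implies (ii). Conversely, let $y(t)$ be the right-hand side of (3). Then $y\in K(x^*)$ and $\langle F,y-x^*\rangle\le-\|y-x^*\|^2$ pointwise, so (2) forces $y=x^*$.

The constraint sets are products over users, so the same equivalence holds for each user separately. For a group user, the integral inequality characterizes a minimum of the convex functional $J^i$.

For a class of individual users, the pointwise inequality is equivalent to (1). Indeed, if (1) fails, moving some flow from $q$ to $p$ violates the inequality. If (1) holds, there is $\lambda$ with $F_p\ge\lambda$ when $x_p^*<\bar x_p$ and $F_p\le\lambda$ when $x_p^*>0$. Then $\sum_pF_p(\xi_p-x_p^*)=\sum_p(F_p-\lambda)(\xi_p-x_p^*)\ge0$. $\square$

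**Remark 1** The model of [22] is the case $\Sigma=\{0\}$. We take its capacities to be square-integrable, so that its growth conditions imply a). The proof in [22] applies Tan's theorem [23], which requires $\emptyset\ne K(x)\subset E$ for all $x$ in a nonempty closed convex set $E\subset L^2$. This requirement is implicit in [22], and some feasibility condition is clearly necessary.

It implies b). Intersecting $E$ with the set of flows, we may assume that $E$ consists of flows. Choose a dense sequence $(x_j)$ in $E$, closed under rational convex combinations, and let $E(t)$ be the closure of $\{x_j(t)\}$. Then $E(t)$ is convex a.e., and every element of $E$ is a selection of $E(\cdot)$. The projections of the rational points onto $K(t,x_j(t))$ are dense in that set and define elements of $K(x_j)\subset E$. Hence $\emptyset\ne K(t,x_j(t))\subset E(t)$ for all $j$ and a.e. $t$. By continuity this extends from the points $x_j(t)$ to all of $E(t)$.

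## 4 An existence result

We recall two classical theorems.

- *Measurable selection* [5, Theorem III.22]. If a multifunction from an interval to $\mathbb R^n$ has nonempty values and a Lebesgue $\otimes$ Borel measurable graph, then it has a Lebesgue measurable selection.
- *Monotone variational inequalities* [12]. The variational inequality of a continuous monotone operator on a nonempty, closed, bounded and convex subset of a Hilbert space has a solution.

We first explain the role of the critical horizon. The next lemma is an elementary case of the theory of systems of isometries (see [9]), and the value $\alpha+\beta$ is the one in the periodicity theorem of Fine and Wilf [7].

**Lemma 1** *(i) If $T<T^*(\Sigma)$, then $[0,T]$ is, up to finitely many points, a finite union of disjoint open intervals with the following property. For each such interval $I$ and each $\sigma\in\Sigma$, the set $I+\sigma$ is one of the intervals or is disjoint from $[0,T]$.*

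*(ii) If $T\ge T^*(\Sigma)$, the set of points $t$ with $O_T(t)$ infinite has positive measure.*

*(iii) If all ratios of nonzero lags are rational, then $T^*(\Sigma)=\infty$. If $\alpha,\beta\in\Sigma$ are positive and $\alpha/\beta$ is irrational, then $T^*(\Sigma)\le\alpha+\beta$, with equality when $\Sigma=\{0,\pm\alpha,\pm\beta\}$.*

**Proof.** The set $O_T(0)$ increases with $T$. If it is finite, it does not change when $T$ increases slightly. Hence it is finite exactly when $T<T^*(\Sigma)$.

(i) By symmetry $O_T(T)=T-O_T(0)$, so $Z=O_T(0)\cup O_T(T)$ is finite. Let $I$ be one of the intervals that form $[0,T]\setminus Z$. The set $I+\sigma$ avoids $Z$, and in particular it avoids $0$ and $T$. So it is either disjoint from $[0,T]$ or contained in one of the intervals, say $I'$. In the second case the same argument gives $I'-\sigma\subset I$, hence $I+\sigma=I'$.

(ii) Call $t$ *regular* if $O_T(t)$ is finite and contains neither $0$ nor $T$. For such a point write $O_T(t)=t+\Lambda$. Let $(u,u')$ be the largest open interval around $t$ whose points $s$ satisfy $s+\lambda+\sigma\notin\{0,T\}$ for all $\lambda\in\Lambda$ and $\sigma\in\Sigma$. On this interval $O_T(s)=s+\Lambda$.

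By maximality, for some $\lambda\in\Lambda$ the point $e=u+\lambda$ belongs to the finite set $\{0,T\}-\Sigma$. All points immediately to the right of $e$ have components of cardinality $|\Lambda|$. Each $e$ determines at most one such cardinality. Therefore there is $m$ such that every regular point has a component with at most $m$ elements.

The component $O_T(0)$ is infinite and has bounded degree. After deleting $0$ and $T$, it still contains a connected set of $m+1$ points. Small translates of this set are connected subsets of $(0,T)$, so there is an interval without regular points. All its points outside the countable set $O_T(0)\cup O_T(T)$ have infinite components.

(iii) In the rational case $O_T(0)$ is a bounded subset of a discrete group. In the irrational case consider the rotation of $[0,\alpha+\beta)$ given by
$$\rho(t)=t+\alpha\ \ (t<\beta),\qquad\rho(t)=t-\beta\ \ (t\ge\beta).\tag{4}$$
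The orbit of $0$ is infinite and lies in $O_{\alpha+\beta}(0)$. If $\Sigma=\{0,\pm\alpha,\pm\beta\}$ and $T<\alpha+\beta$, every edge joins some $t$ to $\rho(t)$. Both half-orbits of $0$ are dense and so enter $(T,\alpha+\beta)$. Hence $O_T(0)$ is finite. $\square$

**Theorem 2** *Problem (2) has a solution in each of the following cases:*

*(i) a) and b) hold, and $T<T^*(\Sigma)$;*

*(ii) the data come from a link model with $N\ge1$ group users, c) and d) hold, and $d\le d^*(N)$. The horizon and the transit times are arbitrary.*

**Proof.** (i) Group the intervals of Lemma 1 (i) into families, two intervals being in the same family if a chain of lags leads from one to the other. A family has the form $I+\tau_1,\dots,I+\tau_m$.

For $t\in I$ and $\xi=(\xi_1,\dots,\xi_m)\in\prod_jE(t+\tau_j)$, define $X^j$ as follows. If $\tau_j+\sigma=\tau_l$ for some $l$, put $X^j_\sigma=\xi_l$. Otherwise $t+\tau_j+\sigma\notin[0,T]$, and we put $X^j_\sigma=0$. By a) and b), for a.e. $t\in I$ the map
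$$\xi\mapsto\Big(\Pi_{K(t+\tau_j,X^j)}\big(\xi_j-F(t+\tau_j,X^j)\big)\Big)_{j=1}^m$$
sends the compact convex set $\prod_jE(t+\tau_j)$ continuously into itself. It has a fixed point by Brouwer's theorem.

The map is jointly measurable in $(t,\xi)$, so the fixed point sets have a measurable graph and admit a measurable selection $\xi(t)$. Setting $x^*(t+\tau_j)=\xi_j(t)$ in every family gives a flow that satisfies (3).

(ii) We may assume $d=d^*(N)$. Take $r=3-2\sqrt2$ if $N=1$, $r=2-\sqrt3$ if $N=2$, and $r=(N-1)/(N+3)$ if $N\ge3$. Then
$$N(1-r)^2\le4r,\qquad(rd-1)^2+(N-1)(1-r)^2\le4r.\tag{5}$$
For $N\le2$ this follows from $N(1-r)^2=4r$ and $rd-1=1-r$. For $N\ge3$ we have $1-r=4/(N+3)$ and $rd-1=2r$. The second relation is then an equality, and the first reduces to $(N-3)(N+1)\ge0$.

Fix a link and a time. Let $z_0$ be the total flow of the individual users, let $z_i$ be the flow of group user $i$, and put $z=\sum_{i=0}^Nz_i$. We claim that the map
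$$(z_0,\dots,z_N)\mapsto\big(c(z),\ r(c(z)+z_1c'(z)),\dots,\ r(c(z)+z_Nc'(z))\big)\tag{6}$$
is monotone on $\mathbb R_+^{N+1}$.

Where $c'(z)=0$, its Jacobian is $c''(z)$ times a matrix with entries $0$ or $rz_i$, and so it vanishes by c). Elsewhere put $\kappa_i=z_ic''(z)/c'(z)$, so that $\kappa_i\ge0$ and $\sum_{i\ge1}\kappa_i\le d-1$. For a direction $h$ write $H=\sum_{i=0}^Nh_i$. The quadratic form of the Jacobian, divided by $c'(z)$, is
$$H^2+\sum_{i\ge1}\Big[rh_i^2+\big(r(1+\kappa_i)-1\big)h_iH\Big]\ \ge\ H^2\Big[1-\frac1{4r}\sum_{i\ge1}\big(r(1+\kappa_i)-1\big)^2\Big].$$
The last sum is convex in $\kappa$, so it is largest at a vertex of the simplex of admissible $\kappa$. There it is at most $4r$ by (5). This proves the claim.

Let $F^r$ be obtained from $F$ by multiplying the components of the group users by $r$. For two flows $x,y$, substitute $s=t+\theta_{pa}$ in each term of $\langle F^r(x)-F^r(y),x-y\rangle_{L^2}$. The result is the sum over links of the integrals in $s$ of the monotonicity pairing of (6), so it is nonnegative.

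The operator $F^r$ is continuous on the set of flows, by dominated convergence. By d), the set $K=K(x)$ is independent of $x$, nonempty, closed, bounded and convex. Hence the variational inequality of $F^r$ on $K$ has a solution. Since $K$ is a product over users, it also solves (2). $\square$

## 5 Optimality of the existence conditions

In this section we assume $T\ge T^*(\Sigma)$. We first construct a system of equations with lags in $\Sigma$ that has no approximate solution. We then reproduce this system in a network.

**Lemma 2** *There are a Borel set $\Omega\subset[0,T]\times\Sigma$ of positive measure and a measure-preserving Borel bijection $S:\Omega\to\Omega$, without periodic points, of the form $S(t,\sigma)=(t+\sigma,\sigma')$.*

Here $\Sigma$ carries the counting measure.

**Proof.** Consider the infinite components of the graph. Their union is a Borel set, and it has positive measure by Lemma 1 (ii). We form their wired minimal spanning forest (see [19]). Order the edges $\{t,t+\sigma\}$, $\sigma>0$, lexicographically by $(t,\sigma)$. Keep an edge if, for some finite subset $W$ of its component, it is the least edge with exactly one endpoint in $W$. This is a Borel condition, because $W$ is a translate of one of the countably many finite subsets of the group generated by $\Sigma$.

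The largest edge of a cycle is never kept, since a set that separates its endpoints also separates the endpoints of another edge of the cycle. So the kept edges form a forest. Every tree is infinite, since the least edge leaving a finite tree would have been kept.

Let $\Omega$ be the set of pairs $(t,\sigma)$ such that $\{t,t+\sigma\}$ is kept. Fix a cyclic order on $\Sigma\setminus\{0\}$. Put $S(t,\sigma)=(t+\sigma,\sigma')$, where $\sigma'$ is the first lag after $-\sigma$ for which $(t+\sigma,\sigma')\in\Omega$; it may be $-\sigma$ itself. This map is a bijection. It is a translation on each of finitely many Borel pieces, so it preserves measure.

A periodic orbit would be a closed walk in a tree, and would therefore traverse each of its edges in both directions. If it leaves $t$ along some edge, it also enters $t$ along that edge, and then leaves $t$ along the next edge in the cyclic order. Thus it uses every edge at every vertex that it visits. This is impossible in an infinite tree. $\square$

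Let $\mu$ be the normalized measure on $\Omega$. We use Rokhlin's lemma [11]: for every $n$ there is a measurable $\Omega_0$ such that the sets $S^l\Omega_0$, $0\le l<n$, are disjoint and have total measure greater than $3/4$.

**Lemma 3** *Let a finite group $\Gamma$ act on a finite set $\mathcal A$, with no point fixed by all of $\Gamma$. There is a measurable $g:\Omega\to\Gamma$ such that the equation*
$$\varphi(\omega)=g(\omega)\,\varphi(S\omega)\quad\text{a.e.}\tag{7}$$
*has no measurable solution $\varphi:\Omega\to\mathcal A$.*

**Proof.** Measurable maps from $\Omega$ to a finite set form a complete separable metric space for the distance $\mu\{g\ne g'\}$. Let $(\varphi_j)$ be dense among the maps into $\mathcal A$. Let $\mathcal G_j$ be the set of those $g$ for which (7) has a solution at distance less than $1/8$ from $\varphi_j$. By Baire's theorem it suffices to show that each $\mathcal G_j$ is nowhere dense.

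Fix $g$ and $n$, and take a Rokhlin tower of height $2n$ with base $\Omega_0$. Consider the column $\omega,S\omega,\dots,S^{2n-1}\omega$ over $\omega\in\Omega_0$. On its lower half, a solution of (7) is determined by its value at $S^{n-1}\omega$, and different values give solutions that differ at every level. So at most one value $a$ gives agreement with $\varphi_j$ on more than $n/2$ lower levels. Likewise, at most one value $a'$ at $S^n\omega$ gives agreement on more than $n/2$ upper levels. Neither statement involves $g(S^{n-1}\omega)$.

If both $a$ and $a'$ exist, replace $g(S^{n-1}\omega)$ by the first element $\gamma$, in a fixed enumeration of $\Gamma$, with $\gamma a'\ne a$. Such an element exists because $a'$ is not fixed. The resulting map $g'$ is measurable and lies within $1/(2n)$ of $g$. On each column, every solution for $g'$ differs from $\varphi_j$ on at least a quarter of the levels.

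If $g''$ is within $1/(8n)$ of $g'$, the columns on which $g''=g'$ have total measure greater than $3/4-1/4=1/2$. So every solution for $g''$ is at distance greater than $1/8$ from $\varphi_j$, and $g''\notin\mathcal G_j$. Since $n$ is arbitrary, $\mathcal G_j$ is nowhere dense. $\square$

Write $[s]=\min\{1,\max\{0,s\}\}$, coordinatewise for vectors. A *lagged system* is a finite system
$$z_v(t)=\Big[b_v(t)+\sum_{w\ne v}\sum_{\sigma\in\Sigma}m_{vw\sigma}(t)\,z_w(t+\sigma)\Big],\qquad t\in[0,T],\tag{8}$$
with bounded measurable coefficients such that $m_{vw\sigma}(t)=0$ when $t+\sigma\notin[0,T]$. An *$\varepsilon$-solution* is a family of measurable functions $z_v:[0,T]\to[0,1]$ for which the two sides of each equation differ by at most $\varepsilon$ a.e.

We recall two more results.

- *Floyd and Richardson* [8]. The alternating group $A_5$ acts simplicially on a triangulated cell, with no point fixed by the whole group.
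- *Cybenko* [6]. Linear combinations of the functions $\xi\mapsto[\langle w,\xi\rangle+b]$ are uniformly dense in the continuous functions on a cube.

**Lemma 4** *There are a lagged system and $\varepsilon>0$ such that the system has no $\varepsilon$-solution.*

**Proof.** Let $V$ be the vertex set of the Floyd–Richardson complex, let $\mathcal A$ be its set of nonempty simplices, and let $\Gamma=A_5$. No element of $\mathcal A$ is fixed by $\Gamma$, since its barycentre would be fixed. Take $g$ from Lemma 3.

The group $\Gamma$ permutes the coordinates of $[0,1]^V$ and preserves
$$Y=\{y\in[0,1]^V:\ \max_\nu y_\nu=1,\ \operatorname{supp}y\in\mathcal A\}.$$
The map $y\mapsto y/\sum_\nu y_\nu$ is a homeomorphism of $Y$ onto the cell. Hence there is a continuous retraction $R:[0,1]^V\to Y$. We use the maximum norm. By uniform continuity there is $\varepsilon_0>0$ such that $\|R(\xi)-y\|\le1/2$ whenever $y\in Y$ and $\|\xi-y\|\le\varepsilon_0$. Put $\Phi(\xi)=[2R(\xi)]$, which belongs to $Y$.

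We claim that no measurable $\xi:\Omega\to[0,1]^V$ satisfies
$$\|\xi(\omega)-g(\omega)\Phi(\xi(S\omega))\|\le\varepsilon_0\quad\text{a.e.}\tag{9}$$
Suppose that $\xi$ does. Put $y(\omega)=g(\omega)\Phi(\xi(S\omega))\in Y$ and $\varphi(\omega)=\{\nu:y_\nu(\omega)=1\}\in\mathcal A$. If $\nu\in\varphi(S\omega)$, then (9) at $S\omega$ gives $R(\xi(S\omega))_\nu\ge1/2$. So $\Phi(\xi(S\omega))_\nu=1$, and therefore $g(\omega)\nu\in\varphi(\omega)$. Thus
$$\varphi(\omega)\supset g(\omega)\varphi(S\omega)\quad\text{a.e.}$$
The cardinalities of the two sides have the same integral, because $S$ preserves $\mu$. So equality holds a.e., contrary to Lemma 3.

Now choose finitely many $\alpha_l,w_l\in\mathbb R^V$ and $b_l\in\mathbb R$ such that $\sum_l\alpha_l[\langle w_l,\xi\rangle+b_l]$ is uniformly within $\varepsilon_0/2$ of $\Phi(\xi)$. Consider the unknowns $\xi_\sigma(t)\in[0,1]^V$ and $y_{\sigma l}(t)\in[0,1]$, for $\sigma\in\Sigma$, and the equations
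$$y_{\sigma l}(t)=\big[\langle w_l,\xi_\sigma(t)\rangle+b_l\big],$$
$$\xi_\sigma(t)=\Big[g(t,\sigma)\sum_l\alpha_l\,y_{\sigma'l}(t+\sigma)\Big]\quad\text{if }(t,\sigma)\in\Omega\text{ and }S(t,\sigma)=(t+\sigma,\sigma'),$$
with $\xi_\sigma(t)=0$ if $(t,\sigma)\notin\Omega$. This is a lagged system. The map $[\,\cdot\,]$ is nonexpansive and fixes the cube. Hence an $\varepsilon$-solution gives a solution $\xi(t,\sigma)=\xi_\sigma(t)$ of (9) as soon as $\varepsilon(1+\sum_l\|\alpha_l\|)\le\varepsilon_0/2$. $\square$

To reproduce (8) with common link costs, we first describe the linearized behavior of a link with cost proportional to $z^d$.

A *variable* is a real quantity with an *owner* in $\{0,1,\dots,N\}$, where $0$ stands for the individual users. An *element* consists of a *type* $j\in\{0,\dots,N\}$, a weight $k\ge0$, and finitely many distinct variables $y$ with coefficients $e_y=\pm1$. Let $h_i$ be the sum of $e_yy$ over its variables with owner $i$, and let $H=\sum_{i=0}^Nh_i$. The element exerts on a variable $y$ with owner $i$ the *force* $e_y\,k\,M_i$, where
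$$M_0=H,\qquad M_i=H+h_i\ \ (i\ge1,\ i\ne j),\qquad M_i=dH+h_i\ \ (i=j\ge1).\tag{10}$$

A *gadget* is a finite collection of elements whose variables are divided into *terminals* $z$, with owner $0$, and *internal variables* $u$. The total forces are linear. We write them as $Pu+Qz$ on $u$ and $P'u+Q'z$ on $z$, and we require $P+P^\top$ to be positive definite. The *response* of the gadget is
$$(Q'-P'P^{-1}Q)z,$$
which is the force on the terminals when the internal forces vanish. Multiplying all weights by a positive number multiplies the response by that number. Joining gadgets with disjoint internal variables adds their responses.

**Lemma 5** *Let $N\ge1$ and $d>d^*(N)$. There are gadgets with two terminals $(z,z')$ and responses $(z',0)$ and $(-z',0)$.*

**Proof.** *Step 1: a negative response, with real coefficients.* For the moment we allow arbitrary real coefficients $e_y$. Take one terminal $z$ and internal variables $u_1,\dots,u_N$, where $u_i$ has owner $i$. We use the following elements, with $A,B,k>0$.

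- For each $i\ge1$, an element of type $i$ and weight $1$. Its coefficients are $-A$ for $u_i$, $B$ for the other $u_l$, and $C$ for $z$.
- One element of type $0$ and weight $k$. Its coefficients are $B$ for all $u_l$ and $C_0$ for $z$.

By (10), the matrix $P$ has diagonal entries $(d+1)A^2+2(N-1+k)B^2$ and off-diagonal entries $-(d+1)AB+(N-2+k)B^2$. On vectors with zero sum its eigenvalue is $(d+1)A(A+B)+(N+k)B^2>0$. On constant vectors its eigenvalue is
$$\lambda=(d+1)A\big(A-(N-1)B\big)+N(N-1)B^2+(N+1)kB^2.$$

If $N\ge3$, put $\nu=d-d^*(N)>0$ and take
$$A=1,\quad B=C_0=\frac2{N-1},\quad C=0,\quad kB^2=\frac\nu2.$$
Then $\lambda=(N-1)\nu/2>0$. The terminal contributes the force $\nu z/2$ to each $u_i$, so the internal forces vanish at $u_i=-z/(N-1)$. The response is
$$\frac\nu2\Big(z+\sum_iu_i\Big)=-\frac{\nu z}{2(N-1)}.$$

If $N\le2$, take
$$A=B=\frac{1+\sqrt{N+1}}N,\quad C=1+(2-N)B,\quad C_0=1-NB=-\sqrt{N+1},$$
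and define $k$ by $(N+k)(1+B)=d+1$. For $d=d^*(N)$ this gives $k=1+\sqrt2$ if $N=1$ and $k=2/\sqrt3$ if $N=2$. In both cases that value equals $NC/\sqrt{N+1}$. Since $d>d^*(N)$, we have $k>NC/\sqrt{N+1}>0$, and hence $\lambda>0$. At $z=u_1=\dots=u_N=1$ every element has $H=1$, and the force on $u_i$ is
$$-B(d-B)+(N-1+k)B(1+B)=0.$$
The response is therefore $(NC-k\sqrt{N+1})z$, again a negative multiple of $z$.

*Step 2: coefficients $\pm1$.* The forces are quadratic in the coefficients of an element. Adjusting the weights, we may thus assume that every coefficient of $z$ is $0$ or $\pm1$. Positive definiteness of $P+P^\top$ and negativity of the response are open conditions, so we may assume that the other coefficients are rational. After rescaling $u$, which does not change the response, they are integers.

Replace each $u_i$ by sufficiently many copies with the same owner. An element in which $u_i$ had coefficient $n$ now contains $|n|$ of these copies, each with the sign of $n$. Let $\hat P,\hat Q,\hat P'$ be the new matrices, and let $U$ be the matrix that duplicates $u$. Then
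$$U^\top\hat PU=P,\qquad U^\top\hat Q=Q,\qquad\hat P'U=P',$$
and $Q'$ is unchanged. For any two copies of the same variable, add an element of type $0$ and weight $\kappa$ that contains them with opposite signs. This adds $\kappa L$ to $\hat P$, where $L$ is symmetric and positive semidefinite, with kernel equal to the range of $U$.

Write $\hat P+\kappa L$ in blocks with respect to this kernel and its orthogonal complement. One sees that its symmetric part is positive definite for large $\kappa$, and that its inverse tends to $UP^{-1}U^\top$ as $\kappa\to\infty$. So for large $\kappa$ we have a gadget with a negative response. Scaling its weights gives any negative multiple of $z$.

*Step 3: a one-way response.* Take an internal variable $u$ with owner $1$. Use an element of type $1$ containing $u,z$ and an element of type $0$ containing $u,z'$, both with weight $d+3$ and positive signs. The force on $u$ is $(d+3)\big((d+3)u+dz+z'\big)$, and the response is
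$$\big(3z-z',\ (d+2)z'-dz\big).$$
Adding an element of type $0$ and weight $d$ containing $z,z'$ turns the response into
$$\big((d+3)z+(d-1)z',\ (2d+2)z'\big).$$
Attaching a gadget from Step 2 to each terminal leaves $((d-1)z',0)$. Dividing the weights by $d-1$ gives $(z',0)$. Reversing the sign of $z'$ in all elements gives $(-z',0)$. $\square$

**Theorem 3** *Let $T\ge T^*(\Sigma)$.*

*(i) There are data satisfying a) and b), with zero costs and with demands that are Lipschitz in $X$ uniformly in $t$, for which (2) has no solution.*

*(ii) Let $N\ge1$ and $d>d^*(N)$. There is a link model without mixed equilibrium which has lags in $\Sigma$, $N$ group users, constant capacities, constant feasible demands, and costs*
$$c_a(t,z)=b_a(t)+k_a(t)z^d$$
*with bounded, measurable and nonnegative coefficients.*

**Proof.** Fix a system (8) and $\varepsilon>0$ as in Lemma 4.

(i) For each $v$ take a class of individual users with a single path of capacity $1$. Let its demand be the right-hand side of (8). A flow with $x\in K(x)$ would solve (8) exactly.

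(ii) *Step 1: the variables.* Each $z_v$ is a variable with owner $0$ and range $[0,1]$. We attach to it an element of type $0$ and weight $1$ that contains only $z_v$, with positive sign.

For each $(v,w,\sigma)$ with $v\ne w$, take one copy of each gadget of Lemma 5, with terminals $z=z_v(t)$ and $z'=z_w(t+\sigma)$. Multiply the weights of the gadget with response $(-z',0)$ by the positive part of $m_{vw\sigma}(t)$, and those of the other gadget by its negative part. The internal variables are evaluated at time $t$. They have range $[-R,R]$, where $R$ is so large that $\|P^{-1}Q(z,z')\|\le R$ on $[0,1]^2$.

Number all the elements $a=1,2,\dots$, and denote their weights by $\omega_a(t)$, extended by zero outside $[0,T]$. When $\omega_a(t)\ne0$, all the times at which the variables of $a$ are evaluated lie in $[0,T]$.

*Step 2: the network.* Let $\eta\in(0,1)$. A variable $y$ with range $[y_-,y_+]$ becomes an O/D pair of its owner, a new class being used if the owner is $0$. The pair has two paths $p_y^+,p_y^-$. Its demand and both capacities equal $\eta(y_+-y_-)$. We write the two path flows as
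$$\eta(y-y_-)\qquad\text{and}\qquad\eta(y_+-y).$$

An element $a$ of type $j$ becomes a link with transit time $1$. For each variable $y$ of $a$, this link lies on $p_y^+$ or on $p_y^-$, according to the sign $e_y$. It also lies on the only path of an additional O/D pair, with demand and capacity $1$. That pair belongs to group user $j$, or to a new class of individual users if $j=0$.

Fix $D>2\max\Sigma+1$. Every path visits these shared links in increasing order. Its offset at link $a$ is $aD$, with one exception: if the path represents a terminal evaluated at $t+\sigma$ in element $a$, the offset is $aD-\sigma$. Successive offsets along a path differ by more than $1$. We can therefore realize them by joining the origin, the shared links and the destination with private links of positive transit time. The paths are simple, because the variables of an element are distinct. The lags lie in $\Sigma$.

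All the jobs associated with element $a$ at time $t$ enter link $a$ at time $t+aD$. We set
$$c_a(t+aD,z)=\frac{\omega_a(t)}{d\,\eta}\,z^d.$$
The private links have zero cost for now.

*Step 3: the marginal costs.* Suppose $\omega_a(t)\ne0$. At time $t+aD$, the flow of owner $i$ on link $a$ is $\mathbf 1_{i=j}+\eta(h_i+\text{const})$, and the total flow is $1+\eta(H+\text{const})$. Taylor's formula at $z=1$ shows that the marginal cost of owner $i$ is
$$\omega_a(t)\big(M_i+\text{const}+O(\eta)\big),$$
with $M_i$ as in (10). The constant may depend on $\eta$ but not on the flow. The term $O(\eta)$ is uniform over the ranges of the variables.

Hence the difference $\Delta_y(t)=F_{p_y^+}-F_{p_y^-}$ is the sum of three terms: the total force on $y(t)$, a bounded measurable function of $t$ that does not depend on the flow, and a term $O(\eta)$. Now put bounded, nonnegative, flow-independent costs on the first private links of $p_y^+$ and $p_y^-$. We choose them so that the second term becomes $0$ for internal variables and $-b_v(t)$ for $y=z_v$.

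*Step 4: nonexistence.* Suppose that a mixed equilibrium exists. By Theorem 1, for a.e. $t$ and every variable $y$,
$$\Delta_y(t)\,(y'-y(t))\ge0\qquad\forall y'\in[y_-,y_+].\tag{11}$$
Consider a gadget whose weights are multiplied by $m=m(t)\ge0$. Let $u^0=-P^{-1}Q(z,z')$, which lies in the range of the internal variables. Summing (11) over these variables, with test point $u^0$, gives
$$\langle mP(u-u^0)+O(\eta),\ u^0-u\rangle\ge0.$$
Since $P+P^\top$ is positive definite, $m\|u-u^0\|=O(\eta)$. So the force of the gadget on its terminals is $m$ times its response, up to $O(\eta)$. Adding the contributions of all gadgets, we obtain
$$\Delta_{z_v}(t)=z_v(t)-b_v(t)-\sum_{w\ne v}\sum_\sigma m_{vw\sigma}(t)z_w(t+\sigma)+O(\eta).$$
For $y=z_v$, condition (11) reads $z_v(t)=[z_v(t)-\Delta_{z_v}(t)]$. Thus $z$ is a $C\eta$-solution of (8), where $C$ depends neither on $\eta$ nor on the equilibrium. Choosing $\eta<\varepsilon/C$ contradicts Lemma 4. $\square$

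Theorems 1–3 give the following characterization.

**Corollary 1** *Fix $\Sigma$ and $T>0$.*

*(i) Problem (2) is solvable for all data satisfying a) and b) if and only if $T<T^*(\Sigma)$.*

*(ii) Let $N\ge1$ and $d\ge1$. Every link model with lags in $\Sigma$ and $N$ group users that satisfies c) and d) has a mixed equilibrium if and only if $T<T^*(\Sigma)$ or $d\le d^*(N)$.*

**Remark 2** Step 4 tolerates any further error of size $\eta$ in $F$. Hence (2) remains unsolvable under all sufficiently small uniform perturbations of the marginal costs in Theorem 3 (ii).

**Remark 3** Suppose that $\Sigma$ contains positive lags $\alpha,\beta$ with irrational ratio and that $T\ge\alpha+\beta$. Then the coefficients in Theorem 3 can be taken to be step functions of time. In place of Lemma 2 take
$$\Omega=\big([0,\beta)\times\{\alpha\}\big)\cup\big([\beta,\alpha+\beta)\times\{-\beta\}\big),$$
with $S$ given by the rotation (4). Let $g$ be constant on each of the two pieces, with values that generate $A_5$.

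For each orbit $\mathcal O\subset\mathcal A$, consider the map $(\omega,a)\mapsto(S\omega,g(\omega)^{-1}a)$ of $\Omega\times\mathcal O$. It is the return map, to the diagonals of the squares, of a linear flow of irrational slope on a connected square-tiled surface. Such flows are ergodic [10, 24]. The graph of a solution of (7) would meet $\Omega\times\mathcal O$ in an invariant set of relative measure at most $1/2$, hence in a null set. This cannot hold for every $\mathcal O$. So the conclusion of Lemma 3 holds for this $g$, and all later constructions preserve step functions.

## 6 Numerical example

Consider one group user with paths $p_1,p_2$ and one class of individual users with paths $q_1,q_2$. Suppose that $p_1,q_1$ share a link $a$, that $p_2,q_2$ share a link $a'$, and that no other link is shared. Let
$$\theta_{p_1a}-\theta_{q_1a}=1,\qquad\theta_{p_2a'}-\theta_{q_2a'}=\beta,$$
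so that $\Sigma=\{0,\pm1,\pm\beta\}$.

If $\beta=1.4$, then $T^*(\Sigma)=\infty$, and an equilibrium exists on every horizon for all data satisfying a) and b). If $\beta=\sqrt2$, Lemma 1 gives $T^*(\Sigma)=1+\sqrt2$, and Theorem 2 (i) applies for $T<1+\sqrt2$.

For $T\ge1+\sqrt2$, consider all networks with the lags $\{0,\pm1,\pm\sqrt2\}$ that satisfy d) and have polynomial costs with bounded nonnegative coefficients. Corollary 1 gives the largest degree that guarantees an equilibrium.

| $N$ | 1 | 2 | 3 | 4 | 5 | $\ge6$ |
|---|---|---|---|---|---|---|
| $d^*(N)$ | $10.65\ldots$ | $6.46\ldots$ | $5$ | $13/3$ | $4$ | in $(3,\,3.8]$ |
| largest degree | 10 | 6 | 5 | 4 | 4 | 3 |

The customary Bureau of Public Roads cost has degree four. With at most five group users it guarantees an equilibrium. With six group users, Step 1 of Lemma 5 has $B=2/5$, $\nu=1/5$ and $\lambda=1/2$. The group users react to the terminal with $u_i=-z/5$, and the response is $-z/50$. After their reaction, a path becomes relatively cheaper for the individual users as more of them take it. By Theorem 3 and Remark 3, this effect is enough to build a network with constant demands and step-function coefficients that has no equilibrium.

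## 7 Conclusions

We extended the existence theorem for time-dependent mixed equilibria to games with constant transit times, and we determined its limits. With general feasible elastic demands, existence is guaranteed exactly below the critical horizon. With fixed demands and common link costs satisfying c), it is guaranteed beyond that horizon exactly when $d\le d^*(N)$.

Several questions remain open. Our counterexamples are large, and a criterion for a given network would be useful. Their cost coefficients depend on time, and we have not decided whether constant coefficients suffice. Transit times that depend on the flow are not covered by our arguments.
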